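# An Explicit Linear Rule for Nonconcave Quadratic Dynamic Programming, with Exact Conditions for a Symmetric Cross Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discounted sum of quadratic rewards $r(x_t,x_{t+1})$, read as the lower limit of its partial sums, is maximized over all sequences with given $x_0$. Concavity is not assumed. Under a strict frequency inequality, the unique optimal sequence follows a rule $x_{t+1}=Sx_t+R$, with explicit formulas for $R,S$. For a symmetric cross term, this inequality is also necessary if a unique optimum, square-summable after discounting, is to exist for all $x_0$ and all linear terms. For a symmetric cross term and no linear terms, necessary and sufficient conditions are given both for a finite value and for unique solvability, and the optimal rule is again explicit.

**Key Words.** Dynamic programming, indefinite linear-quadratic control, free endpoint, linear decision rules.

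## 1. Introduction

Quadratic rewards are common in models of production, control, and economic planning, largely because they lead to linear decision rules. Sutherland, Wolkowicz, and Zeidan (Ref. 1) expressed the optimal rule of the discounted problem by a matrix square root. They assumed that the reward is strictly concave and that its cross term is symmetric.

If the state is required to decay, concavity can be replaced by a classical frequency inequality (Ref. 2). With no such requirement, as in Ref. 1, one obtains a free-endpoint indefinite linear-quadratic problem. This was solved for general linear dynamics by Trentelman (Ref. 3), in discrete time by Ran and Trentelman (Ref. 4), and for stabilizable systems in Ref. 5. These solutions assume that a Riccati equation or inequality has a semidefinite solution. Recent work in infinite dimensions (Ref. 6) likewise assumes a storage function. Finding a necessary and sufficient condition for a finite value is described as an open problem in Ref. 5. Willems had proposed a frequency inequality on a half-plane as a test for a semidefinite Riccati solution, but later showed that it is too weak for that purpose (Ref. 7).

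We show that a strict, discrete-time form of this weaker inequality nevertheless gives the conclusion of Ref. 1, without concavity or symmetry. It does so even in cases where no semidefinite Riccati solution exists and every truncation to two or more stages is unbounded. For a symmetric cross term, we prove a converse. For a symmetric cross term and no linear terms, we settle the finite-value question completely, including all singular and borderline cases.

Section 2 states the results. Section 3 proves the main estimate, by letting the discount factor fall slowly to zero. Section 4 derives the formulas. Sections 5 and 6 prove the two theorems, and Section 5 also gives an example outside the Riccati theory.

## 2. Dynamic Programming Problem

Let $0<\delta<1$ and
$$r(x,y)=\tfrac12x'Ax+x'By+\tfrac12y'Cy+D'x+E'y,\qquad x,y\in\mathbb R^n.\tag{1}$$
The coefficients are real, $A$ and $C$ are symmetric, and nothing else is assumed. For a sequence $\tilde x=\{x_t\}$, put
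$$f_T(\tilde x)=\sum_{t=0}^{T-1}\delta^tr(x_t,x_{t+1}),\qquad f(\tilde x)=\liminf_{T\to\infty}f_T(\tilde x).\tag{2}$$
The value $V(x_0)$ is the supremum of $f$ over all sequences from $x_0$. A sequence is optimal if $f(\tilde x)=V(x_0)<\infty$. One may instead admit only sequences for which $f_T$ has a limit in $[-\infty,\infty]$, as in Refs. 3 and 5. Both theorems remain true, because the competing sequences constructed below have such limits.

Let $X$ be the space of sequences with
$$|||\tilde x|||^2=\sum_{t=0}^\infty\delta^t\|x_t\|^2<\infty .$$
Write $P[x]=x^*Px$, also for complex $x$, and write $P<0$ if $P$ is negative definite. Set $s=\delta^{-1/2}$ and
$$G=\begin{bmatrix}A&B\\B'&C\end{bmatrix},\qquad Q=\delta A+C,\qquad F(\mu)=A+\mu B+\bar\mu B'+|\mu|^2C.\tag{3}$$
Let $g(x,y)=G[(x,y)]$, so that $g(v,\mu v)=F(\mu)[v]$. Define $g_T$ as in (2), with $g$ in place of $r$. Thus $f_T=\frac12g_T$ when $D=E=0$.

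The hypothesis $G<0$ of Ref. 1 will be replaced by the following consequence of it.

**(H)** $C<0$, and $F(\mu)<0$ for all complex $\mu$ with $|\mu|\ge s$.

If $B$ is symmetric, $F(\mu)$ is a convex combination of $F(|\mu|)$ and $F(-|\mu|)$, so only real $\mu$ need be tested. Condition (H) then says that $C<0$ and that $\det(A+2\mu B+\mu^2C)$ has no real zero with $|\mu|\ge s$.

The formulas use the $2n\times2n$ matrices
$$\mathcal M=\begin{bmatrix}Q&\delta(B-B')\\B'-B&Q\end{bmatrix}^{-1}\begin{bmatrix}B'&0\\0&B\end{bmatrix},\tag{4}$$
$$\Sigma=\begin{bmatrix}\Sigma_{11}&\Sigma_{12}\\\Sigma_{21}&\Sigma_{22}\end{bmatrix}=-2\mathcal M\bigl(I+(I-4\delta\mathcal M^2)^{1/2}\bigr)^{-1},\tag{5}$$
where the square root is the principal one.

If $B$ is symmetric and $Q<0$, put $M=Q^{-1}B$. This matrix is similar to a real symmetric matrix, and functions of it are defined through its eigenvalues. In particular, square roots are taken nonnegative, and the group inverse $M^+$ inverts the nonzero eigenvalues and keeps the zero ones.

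Finally, a random sequence consists of random vectors with finite second moments and a prescribed $x_0$. Its objective is $\liminf\mathbb E f_T$, and sequences which agree almost surely are identified.

**Theorem 2.1.**

(i) Suppose that (H) holds. For all $x_0,D,E$, there is a unique optimal sequence $\bar x$. It belongs to $X$ and is generated by
$$x_{t+1}=Sx_t+R,\tag{6}$$
$$S=(I-\Sigma_{12})^{-1}\Sigma_{11},\qquad R=-(Q+\delta B(I+S))^{-1}(\delta D+E).\tag{7}$$
There is $\gamma>0$, depending only on $G$ and $\delta$, such that every sequence from $x_0$ satisfies
$$f(\tilde x)\le f(\bar x)-\gamma\,|||\tilde x-\bar x|||^2.\tag{8}$$
If $B$ is symmetric, then $Q<0$ and $S$ is the matrix of Ref. 1,
$$S=\frac1{2\delta}M^+\bigl(-I+(I-4\delta M^2)^{1/2}\bigr).\tag{9}$$

(ii) Let $B$ be symmetric. If, for all $x_0,D,E$, there is a unique optimal solution and it is a sequence in $X$, then (H) holds.

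(iii) If random sequences are admitted as competitors, (i) remains true with the last term of (8) replaced by its expectation, and (ii) holds for arbitrary $B$.

For nonsymmetric $B$ and nonrandom sequences, only the sufficiency of (H) is claimed.

The second theorem also covers problems whose optimum lies outside $X$ or is not attained. It uses the following condition, stated for symmetric $B$.

**(K)** Whenever $v\in\mathbb R^n$ and $\alpha,\beta\in\mathbb R$ satisfy $|\beta|>s|\alpha|$ and $g(\alpha v,\beta v)\ge0$, we have
$$(\alpha A+\beta B)v=(\alpha B+\beta C)v=0.$$

Let $Z$ be the span of the vectors $v$ such that $(A+\mu B)v=(B+\mu C)v=0$ for some real $\mu$ with $|\mu|>s$. If $Q<0$, let $\Pi$ be the projection onto $Z$ which is orthogonal for the inner product $-x'Qy$.

**Theorem 2.2.** Let $B$ be symmetric and $D=E=0$.

(i) If (K) fails, then $V(x_0)=+\infty$ for every $x_0$. If (K) holds, then $Q\le0$ and $V$ is a finite quadratic form.

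(ii) If (K) holds and $Q$ is nonsingular, then $V(x_0)=\frac12x_0'(A+BS)x_0$, where
$$S=\frac1{2\delta}M^+\bigl(-I+(I-2\Pi)(I-4\delta M^2)^{1/2}\bigr).\tag{10}$$

(iii) There is exactly one optimal sequence from every $x_0$ if and only if (K) holds, $Q$ is nonsingular, and
$$u'(\delta A-C)u=0\quad\text{whenever}\quad4\delta M^2u=u.\tag{11}$$
This sequence is then generated by $x_{t+1}=Sx_t$, with $S$ given by (10).

The change of sign on $Z$ and condition (11) correspond to the choice of Riccati solution and the attainability condition in Ref. 3. Here they are obtained without the semidefiniteness hypothesis of that paper.

## 3. Sufficient Conditions for Optimality

The first lemma is a classical form of the frequency theorem (compare Ref. 2). We include the short proof.

**Lemma 3.1.** Let $\eta>0$, and let $X_\eta$ be defined like $X$ with $\eta$ in place of $\delta$. The following are equivalent.

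(a) $F(\mu)<0$ for $|\mu|=\eta^{-1/2}$.

(b) For each $x_0$, the form $q(\tilde x)=\sum\eta^tg(x_t,x_{t+1})$ has exactly one maximizer among the sequences of $X_\eta$ from $x_0$.

(c) There are real matrices $P=P'$ and $S$, with spectral radius $\rho(S)<\eta^{-1/2}$, such that $Y=C+\eta P<0$ and
$$g(x,y)+\eta P[y]-P[x]=Y[y-Sx]\quad\text{for all }x,y.\tag{12}$$

**Proof.** Let $X_\eta^0$ be the subspace on which $x_0=0$. For $\tilde x\in X^0_\eta$, put $\hat x(\theta)=\sum\eta^{t/2}x_te^{-it\theta}$. By Parseval's identity,
$$q(\tilde x)=\frac1{2\pi}\int_0^{2\pi}F(\eta^{-1/2}e^{i\theta})[\hat x(\theta)]\,d\theta .$$
Under (a), the form $-q$, which is bounded on $X_\eta$, is therefore coercive on the Hilbert space $X^0_\eta$. This gives (b).

Under (b), homogeneity gives $q\le0$ on $X_\eta^0$. So the maximizers are exactly the sequences which are $q$-orthogonal to $X_\eta^0$, and they depend linearly on $x_0$. Hence the maximum is a quadratic form $P[x_0]$, and $x_1=Sx_0$ for some matrix $S$. Separating the first term of $q$ gives
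$$P[x]=\max_y\{g(x,y)+\eta P[y]\},$$
with the maximum attained only at $y=Sx$. This proves $Y<0$ and (12). Tails of maximizers are maximizers, so $\{S^tx_0\}\in X_\eta$ for all $x_0$. Thus $\rho(S)<\eta^{-1/2}$.

Under (c), identity (12) extends to complex vectors. For $|\mu|=\eta^{-1/2}$ it gives $F(\mu)[v]=Y[(\mu I-S)v]$, which proves (a). □

Comparing coefficients in (12), we obtain
$$B=-S'Y,\qquad P=A+BS,\qquad \eta BS^2+(\eta A+C)S+B'=0.\tag{13}$$
For $\eta=\delta$, summing (12) gives
$$g_T(\tilde x)=P[x_0]-\delta^TP[x_T]+\sum_{t<T}\delta^tY[x_{t+1}-Sx_t].\tag{14}$$

Outside $X$, the term $\delta^TP[x_T]$ need not tend to zero, and it may have either sign. The next lemma avoids this difficulty by bounding an average of late partial sums. Put
$$N_T(\tilde h)=\sum_{t<T}\delta^t\|h_{t+1}\|^2.$$

**Lemma 3.2.** Suppose that (H) holds. There is $c>0$ with the following property. For each integer $k\ge0$, there are finitely many weights $\pi_T\ge0$, with $T>k$ and $\sum\pi_T=1$, such that every sequence $\tilde h$ with $h_0=0$ satisfies
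$$\sum_T\pi_T\,g_T(\tilde h)\le-c\sum_T\pi_T\,N_T(\tilde h).\tag{15}$$

**Proof.** For $\eta\in[0,\delta]$ and symmetric $P$, let $\Lambda(\eta,P)$ be the quadratic form on the left side of (12). For each $\eta$, some $P$ makes this form negative definite. If $\eta=0$, take a large multiple of $I$, using $C<0$. If $\eta>0$, replace $A,C$ by $A+\varepsilon I,C+\varepsilon I$. For small $\varepsilon>0$, condition (a) of Lemma 3.1 still holds, and (12) gives a $P$ with
$$\Lambda(\eta,P)\le-\varepsilon(\|x\|^2+\|y\|^2).$$

Each such $P$ also works for all nearby $\eta$, and $\Lambda$ is affine in $P$. A finite partition of unity on $[0,\delta]$ therefore gives a continuous function $P(\eta)$ with $\Lambda(\eta,P(\eta))$ negative definite. By compactness, there is $c>0$ such that
$$\Lambda(\eta,P(\eta))\le-2c\|y\|^2,\qquad0\le\eta\le\delta .$$

Choose an integer $m\ge1$ such that $\|P(\eta)-P(\zeta)\|\le c$ whenever $|\eta-\zeta|\le\delta/m$. Put
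$$\eta_t=\delta\quad(t\le k),\qquad\eta_{k+j}=\delta\max\{0,1-j/m\}\quad(j\ge1).$$
Then, for every $t$,
$$g(h_t,h_{t+1})+\eta_tP(\eta_{t+1})[h_{t+1}]-P(\eta_t)[h_t]\le-c\|h_{t+1}\|^2.$$
Multiply by $\omega_t$, where $\omega_0=1$ and $\omega_{t+1}=\eta_t\omega_t$, and sum over $t$. The terms in $P$ cancel, since $h_0=0$ and $\omega_t=0$ for $t>k+m$. Hence
$$\sum_t\omega_tg(h_t,h_{t+1})\le-c\sum_t\omega_t\|h_{t+1}\|^2.$$

The numbers $d_t=\omega_t/\delta^t$ are nonincreasing, equal to $1$ for $t\le k$, and eventually zero. With $\pi_T=d_{T-1}-d_T$, we have $d_t=\sum_{T>t}\pi_T$, and the last inequality becomes (15). □

The first-order condition of the problem is
$$B'x_{t-1}+Qx_t+\delta Bx_{t+1}+\delta D+E=0,\qquad t\ge1.\tag{16}$$

**Lemma 3.3.** Suppose that (H) holds and that $\bar x\in X$ satisfies (16). Then (8) holds, with $\gamma=c/(4\delta)$, for every sequence from $\bar x_0$. It holds in expectation for every random sequence from $\bar x_0$.

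**Proof.** Put $\tilde h=\tilde x-\bar x$ and $b_T=B'\bar x_{T-1}+C\bar x_T+E$. Expand each reward about $\bar x$. By (16) and $h_0=0$, only the last linear term survives:
$$f_T(\tilde x)-f_T(\bar x)=\delta^{T-1}b_T'h_T+\tfrac12g_T(\tilde h).$$
Since $\bar x\in X$, the numbers $\varepsilon_k=c^{-1}\sup_{T>k}\delta^{T-1}\|b_T\|^2$ tend to zero. The inequality $b'h\le\|b\|^2/c+c\|h\|^2/4$ gives
$$\delta^{T-1}b_T'h_T\le\varepsilon_k+\tfrac c4N_T(\tilde h),\qquad T>k.$$
Since $N_T$ is nondecreasing in $T$, Lemma 3.2 yields
$$\sum_T\pi_T\bigl(f_T(\tilde x)-f_T(\bar x)\bigr)\le\varepsilon_k-\tfrac c4N_k(\tilde h).\tag{17}$$
The left side is at least $\inf_{T>k}(f_T(\tilde x)-f_T(\bar x))$. As $k\to\infty$, we have $N_k(\tilde h)\to|||\tilde h|||^2/\delta$. Also, $f_T(\bar x)$ converges. This proves (8). The weights do not depend on $\tilde x$, so the random case follows by first taking expectations in (17). □

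## 4. Matrix Square Roots

In this section, (H) holds and $S,P,Y$ are the matrices of Lemma 3.1 for $\eta=\delta$. The construction of $\mathcal M$ adapts Lin's transformation of symplectic pencils (Ref. 8). The use of a matrix function to solve a Riccati equation goes back to Roberts (Ref. 9). We use two standard facts (Ref. 10): holomorphic matrix functions respect composition, and $LU=UN$ implies $\varphi(L)U=U\varphi(N)$ if $\varphi$ is holomorphic near the spectra of $L$ and $N$.

**Lemma 4.1.** The matrices $\mathcal M$ and $\Sigma$ exist.

**Proof.** Write (4) as $\mathcal M=\mathcal Q^{-1}\mathcal B$. If $|\mu|=s$ and $w=2\delta\operatorname{Re}\mu$, direct multiplication gives
$$(\mathcal Q+w\mathcal B)\begin{bmatrix}I\\\mu I\end{bmatrix}=\begin{bmatrix}I\\\mu I\end{bmatrix}\delta F(\mu).$$
For nonreal $\mu$, this identity and the one for $\bar\mu$ show that
$$\det(\mathcal Q+w\mathcal B)=\det(\delta F(\mu))\det(\delta F(\bar\mu)).$$
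By continuity, the same holds for $\mu=\pm s$. So $\mathcal Q+w\mathcal B$ is invertible for real $w$ with $|w|\le2\delta^{1/2}$. Thus $\mathcal M$ exists and has no real eigenvalue $m$ with $4\delta m^2\ge1$. Consequently, $I-4\delta\mathcal M^2$ has no eigenvalue in $(-\infty,0]$. Its principal square root exists and has its spectrum in the open right half-plane, so $\Sigma$ exists. □

**Lemma 4.2.** The matrix $S$ is given by (7), and by (9) if $B$ is symmetric.

**Proof.** Put
$$\varphi(m)=\frac{-2m}{1+(1-4\delta m^2)^{1/2}},\qquad\psi(\lambda)=\frac{-\lambda}{1+\delta\lambda^2}.$$
For $|\lambda|<s$, the number $(1-\delta\lambda^2)/(1+\delta\lambda^2)$ has positive real part, and its square is $1-4\delta\psi(\lambda)^2$. Hence $\varphi$ is holomorphic near $\psi(\lambda)$, and $\varphi(\psi(\lambda))=\lambda$.

Replacing $B$ by $B'$ changes $F(\mu)$ into $F(\bar\mu)$. So Lemma 3.1 also gives a matrix $\hat S$ with $\rho(\hat S)<s$ and $\delta B'\hat S^2+Q\hat S+B=0$. Put
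$$U=\begin{bmatrix}I\\S\end{bmatrix},\qquad\hat U=\begin{bmatrix}\delta\hat S\\I\end{bmatrix}.$$
The quadratic equations for $S$ and $\hat S$ give
$$\mathcal BU(I+\delta S^2)+\mathcal QUS=0,\qquad\mathcal B\hat U(I+\delta\hat S^2)+\mathcal Q\hat U\hat S=0.$$
Thus $\mathcal MU=U\psi(S)$ and $\mathcal M\hat U=\hat U\psi(\hat S)$. Since $\Sigma=\varphi(\mathcal M)$, we get $\Sigma U=US$ and $\Sigma\hat U=\hat U\hat S$. The first block rows are
$$\Sigma_{11}=(I-\Sigma_{12})S,\qquad\delta\Sigma_{11}\hat S+\Sigma_{12}=\delta\hat S^2.$$
Therefore
$$(I-\Sigma_{12})(I-\delta S\hat S)=I-\delta\hat S^2.$$
The right side is invertible, so $I-\Sigma_{12}$ is invertible. This proves the formula for $S$ in (7).

If $B$ is symmetric, then $Q=\frac\delta2(F(s)+F(-s))<0$ and $\mathcal M=\operatorname{diag}(M,M)$. Hence $S=\varphi(M)$. This is (9), because $\varphi(0)=0$ and
$$\varphi(m)=\frac{-1+(1-4\delta m^2)^{1/2}}{2\delta m},\qquad m\ne0.\qquad\square$$

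**Lemma 4.3.** The vector $R$ in (7) exists. Every sequence generated by (6) belongs to $X$ and satisfies (16).

**Proof.** By (13), $Y=Q+\delta BS$ and
$$Q+\delta B(I+S)=Y+\delta B=(I-\delta S')Y.$$
This matrix is invertible, since $\delta\rho(S)<1$. Choose $a$ with $\max\{1,\rho(S)\}<a<s$. Then $\|x_t\|=O(a^t)$, so the sequence is in $X$. Substituting (6) into the left side of (16) gives
$$(B'+YS)x_{t-1}+(Y+\delta B)R+\delta D+E=0.\qquad\square$$

## 5. Optimal Solution

The converse statements rest on the following lemma, in which complex vectors are allowed.

**Lemma 5.1.** Let $z=(\alpha v,\beta v)$ satisfy $|\beta|>s|\alpha|$, $g(z)\ge0$, and $Gz\ne0$. From every real $x_0$, there is a sequence with $g_T\to+\infty$. It can be taken real if $\alpha,\beta,v$ are real.

**Proof.** Any starting point will do, because $x_0$ can be placed in front of the sequence.

Suppose first that $\alpha\ne0$. After rescaling $v$, we have $z=(v,\mu v)$ with $\delta|\mu|^2>1$. If $g(z)>0$, take $x_t=\mu^tv$. If $g(z)=0$, write $Gz=(p,q)$ and choose $\theta\in(0,1)$ such that
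$$\theta\delta|\mu|^2>1,\qquad u=p+\theta\bar\mu q\ne0.$$
The second requirement excludes at most one $\theta$. Then $z^*G(u,\theta\mu u)=\|u\|^2$. The sequence $x_t=\mu^t(v+\theta^tu)$ therefore satisfies
$$\delta^tg(x_t,x_{t+1})=(\theta\delta|\mu|^2)^t\bigl(2\|u\|^2+\theta^tg(u,\theta\mu u)\bigr)\to+\infty .$$

Now let $\alpha=0$. If $C[u]>0$ for some real $u$, then $g(u,\mu u)>0$ for large real $\mu$, and the first case applies. Otherwise $C\le0$, so $Cv=0$ and hence $Bv\ne0$. Whenever $x^*Bv\ne0$, the function
$$\tau\mapsto g(x,\tau v)=A[x]+2\operatorname{Re}(\tau x^*Bv)$$
is unbounded above. The set $\{y:\delta^tg(x,y)>1\}$ is then open and nonempty, so it contains a point with $y^*Bv\ne0$. Starting from $Bv$, we obtain recursively a sequence whose discounted terms all exceed $1$. □

**Proof of Theorem 2.1.** Part (i) and its version for random sequences follow from Lemma 3.3 and Lemmas 4.1–4.3. We prove the converses in (ii) and (iii) together.

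Suppose that $C[v]\ge0$ for some real $v\ne0$, and take $D=0$, $E=v$. Then $r(x,\tau v)$ is unbounded above in $\tau$ whenever $x'Bv+\|v\|^2\ne0$. The points $x$ with this property form a dense set containing $0$. The recursive choice in the preceding proof gives $V(0)=+\infty$, a contradiction. Hence $C<0$.

Now take $D=E=0$. Condition (b) of Lemma 3.1 holds with $\eta=\delta$. Thus $F(\mu)<0$ for $|\mu|=s$, and (12) holds. Since the optimal sequences lie in $X$, Eq. (14) gives $V(x)=\frac12P[x]$.

Suppose that $F(\mu)[v]\ge0$ for some $v\ne0$ and $|\mu|>s$. We claim that $G(v,\mu v)=0$. In (ii), we may take $\mu$ and $v$ real, and the claim follows from Lemma 5.1. In (iii), failure of the claim gives a complex sequence $\tilde z$ from $0$ with $g_T(\tilde z)\to+\infty$. Let $\xi=\pm1$ with equal probabilities, and put
$$x_t=\operatorname{Re}z_t+\xi\operatorname{Im}z_t.$$
Since $G$ is real and symmetric, $\mathbb Eg_T(\tilde x)=g_T(\tilde z)$. The value is then infinite, so the claim holds in this case too.

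It follows that $g$ vanishes at each step of the real sequences $\operatorname{Re}(\mu^tv)$ and $\operatorname{Im}(\mu^tv)$. Hence
$$P[v]=2V(\operatorname{Re}v)+2V(\operatorname{Im}v)\ge0.$$
But (12) gives
$$(\delta|\mu|^2-1)P[v]=Y[(\mu I-S)v]<0.$$
This contradiction proves (H). □

**Example 5.1.** Take $\delta=\frac12$ and
$$A=\begin{bmatrix}0&0\\0&-16\end{bmatrix},\qquad B=\begin{bmatrix}0&2\\2&0\end{bmatrix},\qquad C=-I.$$
Since $\det(A+2\mu B+\mu^2C)=\mu^4$, condition (H) holds. Here $4\delta M^2=\frac89I$, and the unique optimal rule has
$$S=\begin{bmatrix}0&3\\1/3&0\end{bmatrix}.$$

However, the vectors $h_0=0$, $h_1=(1,0)'$, $h_2=(0,2)'$ give $g_2(\tilde h)=1$. Placing a large multiple of $h_1,h_2$ at times $T-1,T$ shows that $\sup f_T=+\infty$ for every $x_0$ and every $T\ge2$. So value iteration from zero breaks down at its second step.

Moreover, no $P\ge0$ satisfies the Riccati inequality
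$$g(x,y)+\delta P[y]-P[x]\le0,$$
since this would imply $g_2(\tilde h)\le0$. The existence of such a $P$ is the present form of the hypothesis in Refs. 3–5. Both (H) and $g_2(\tilde h)>0$ survive small perturbations, so Theorem 2.1 covers an open set of problems which that hypothesis excludes.

## 6. Symmetric Problems

In this section, $B$ is symmetric and $D=E=0$. The first lemma separates the degenerate directions from the rest of the problem.

**Lemma 6.1.** Suppose that (K) holds. In a suitable real basis, $A,B,C$ are simultaneously block diagonal, and each block of $g$ has one of the following types:

(a) the scalar form $0$ or $x^2-\delta y^2$;

(b) a scalar form $-(x-\lambda y)^2$, with $|\lambda|<\delta^{1/2}$;

(c) a form with $C<0$, $Q<0$, and $F(\mu)<0$ for $|\mu|>s$.

There is at most one block of type (c).

**Proof.** Condition (K) passes to diagonal blocks. By induction on $n$, it suffices to split off one scalar block from any problem which is not of type (c).

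Suppose that $g(\alpha v,\beta v)\ge0$, with $v\ne0$ and $|\beta|>s|\alpha|$. Put $\lambda=\alpha/\beta$. By (K),
$$Bv=-\lambda Av,\qquad Cv=\lambda^2Av,\qquad g(av,bv)=A[v](a-\lambda b)^2.$$
If $A[v]<0$, the hyperplane orthogonal to $Av$ is a complement of $v$, and it is orthogonal to $v$ for each of $A,B,C$. Scaling $v$ gives a block of type (b). If $A[v]\ge0$, then (K) also applies with a different ratio $\alpha/\beta$. This forces $Av=Bv=Cv=0$, so any complement of $v$ splits off a zero block.

If there is no such $v$, then $C<0$ and $F(\mu)<0$ for $|\mu|>s$. By continuity,
$$Q\pm2\delta^{1/2}B=\delta F(\pm s)\le0,\tag{18}$$
so $Q\le0$. If $Q<0$, the problem has type (c). Otherwise, take $v\ne0$ with $Qv=0$. The numbers $F(\pm s)[v]$ are nonpositive and have sum zero, so $F(\pm s)v=0$. Hence $Bv=0$, $Cv=-\delta Av$, and $A[v]>0$. The hyperplane orthogonal to $Av$ now splits off the block $x^2-\delta y^2$, after $v$ is scaled. □

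A block of type (c) can violate (H) on the circle $|\mu|=s$. We treat it by approaching $\delta$ from below.

**Lemma 6.2.** For a problem of type (c), the matrix $S$ in (9) exists and is diagonalizable, with eigenvalues in $[-s,s]$. Its eigenspaces for $\pm s$ span $\ker(I-4\delta M^2)$. With $P=A+BS$ and $\eta=\delta$, identity (12) holds, $Y<0$, and $V(x)=\frac12P[x]$.

**Proof.** By (18), each eigenvalue $m$ of $M$ satisfies $4\delta m^2\le1$. The corresponding eigenvalue $\varphi(m)$ of $S$ has modulus at most $s$, with equality exactly when $4\delta m^2=1$. This proves the first two assertions.

For $0<\eta<\delta$, condition (H) holds with discount factor $\eta$. Denote the associated matrices by $Q_\eta,M_\eta,S_\eta,P_\eta,Y_\eta$. Conjugation by $(-Q_\eta)^{1/2}$ makes $M_\eta$ symmetric, and $Q_\eta\to Q<0$ as $\eta\uparrow\delta$. The square root is continuous on positive-semidefinite matrices, so
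$$S_\eta=-2M_\eta\bigl(I+(I-4\eta M_\eta^2)^{1/2}\bigr)^{-1}\to S,\qquad P_\eta\to P.$$
Thus (12) holds in the limit, with $Y\le0$. The matrix
$$Y=Q+\delta BS=\tfrac12Q\bigl(I+(I-4\delta M^2)^{1/2}\bigr)$$
is nonsingular, so $Y<0$.

Take any sequence and any real $L<\liminf g_T$. Choose $J\ge1$ such that $g_j\ge L$ for $j>J$, and put $\kappa=\eta/\delta$. For $T>J$, summation by parts gives
$$\begin{aligned}\sum_{t<T}\eta^tg(x_t,x_{t+1})&=\sum_{j=1}^{T-1}(\kappa^{j-1}-\kappa^j)g_j+\kappa^{T-1}g_T\\&\ge\kappa^JL-(1-\kappa^J)\max_{j\le J}|g_j|.\end{aligned}$$
By Theorem 2.1(i) and (14), both with discount factor $\eta$, the lower limit of the left side is at most $P_\eta[x_0]$. Letting $\eta\uparrow\delta$ gives $L\le P[x_0]$. Hence $V(x_0)\le\frac12P[x_0]$.

For the reverse inequality, take $x_t=\theta^tS^tx_0$, with $0<\theta<1$. The matrices $\delta^{t/2}S^t$ are bounded, so (14) gives
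$$\lim_Tg_T=P[x_0]+O\!\left(\frac{(1-\theta)^2}{1-\theta^2}\right).$$
This tends to $P[x_0]$ as $\theta\uparrow1$. □

**Proof of Theorem 2.2.** (i) If (K) fails, apply Lemma 5.1. If it holds, use the basis of Lemma 6.1. Each block has $Q\le0$.

For a scalar block and $T\ge1$, the sum $g_T$ has the upper bound shown below. The indicated sequence attains this bound for all $T\ge1$.

| Block | Bound | Sequence |
|---|---|---|
| $0$ | $0$ | $x_0,0,0,\ldots$ |
| $x^2-\delta y^2$ | $x_0^2$ | $x_0,0,0,\ldots$ |
| $-x^2$ | $-x_0^2$ | $x_0,0,0,\ldots$ |
| $-(x-\lambda y)^2$, $\lambda\ne0$ | $0$ | $x_t=\lambda^{-t}x_0$ |

Therefore $2V$ is the sum of these bounds and of the form $P$ given by Lemma 6.2 for the block of type (c), if there is one.

(ii) Since $Q$ is nonsingular, no block has type (a). A change of basis acts on $M$, $\Pi$, and (10) by similarity, so we may work block by block. The space $Z$ is spanned by the coordinates of type (b) with $\lambda\ne0$. Thus $\Pi=1$ on these blocks, and $\Pi=0$ on all others. On the block of type (c), formula (10) reduces to (9), and Lemma 6.2 applies.

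On a block of type (b), we have $A=-1$, $B=\lambda$, $C=-\lambda^2$, and
$$M=\frac{-\lambda}{\delta+\lambda^2},\qquad(1-4\delta M^2)^{1/2}=\frac{\delta-\lambda^2}{\delta+\lambda^2}.$$
Put $P=A+BS$ and $Y=C+\delta P$. If $\lambda\ne0$, formula (10) gives $S=1/\lambda$, $P=0$, and $Y=-\lambda^2$. If $\lambda=0$, it gives $S=0$, $P=-1$, and $Y=-\delta$. These values of $P$ agree with the table, which proves (ii). In both cases (12) holds with $\eta=\delta$. So (14) holds for the whole problem, with $Y<0$.

(iii) Condition (K) is necessary by (i). If (K) holds and $Q$ is singular, a block of type (a) gives $v\ne0$ with $Qv=Bv=0$. Adding $v$ to $x_1$ changes no $g_T$ with $T\ge2$. An optimal sequence is then never unique.

Assume now that (K) holds and $Q$ is nonsingular. Applying (ii) to the tail of a sequence, and then (14), we get
$$2f(\tilde x)\le g_T(\tilde x)+\delta^TP[x_T]=2V(x_0)+\sum_{t<T}\delta^tY[x_{t+1}-Sx_t].$$
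Since $Y<0$, the only possible optimal sequence is $x_t=S^tx_0$.

Along this sequence, the blocks of type (b) contribute nothing to $P[x_T]$ for $T\ge1$. Let $u_\pm$ be the components of $x_0$ in the eigenspaces of $S$ for $\pm s$. These eigenspaces lie in the block of type (c), and their sum is $W=\ker(I-4\delta M^2)$. By Lemma 6.2,
$$\delta^TP[x_T]=P[u_++(-1)^Tu_-]+o(1).$$
By (14), the sequence is therefore optimal exactly when
$$P[u_+]+P[u_-]+2|u_+'Pu_-|=0.\tag{19}$$

If the form $P$ vanishes on $W$, then (19) holds for all $x_0$. Conversely, suppose that (19) holds for all $x_0$. Taking one component to be zero gives $P[u_\pm]=0$, and then (19) gives $u_+'Pu_-=0$. So the form $P$ vanishes on $W$.

Finally, for $u\in W$, formula (10) gives $\delta BSu=-\frac12Qu$. Hence
$$\delta P[u]=\tfrac12u'(\delta A-C)u,$$
and the form $P$ vanishes on $W$ if and only if (11) holds. □

## References

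1. SUTHERLAND, W. R. S., WOLKOWICZ, H., and ZEIDAN, V., *An Explicit Linear Solution for the Quadratic Dynamic Programming Problem*, Journal of Optimization Theory and Applications, Vol. 58, No. 2, 1988.
2. WILLEMS, J. C., *Least Squares Stationary Optimal Control and the Algebraic Riccati Equation*, IEEE Transactions on Automatic Control, Vol. 16, pp. 621–634, 1971.
3. TRENTELMAN, H. L., *The Regular Free-Endpoint Linear Quadratic Problem with Indefinite Cost*, SIAM Journal on Control and Optimization, Vol. 27, pp. 27–42, 1989.
4. RAN, A. C. M., and TRENTELMAN, H. L., *Linear Quadratic Problems with Indefinite Cost for Discrete Time Systems*, SIAM Journal on Matrix Analysis and Applications, Vol. 14, pp. 776–797, 1993.
5. VUKOSAVLJEV, M., SCHOELLIG, A. P., and BROUCKE, M. E., *The Regular Indefinite Linear Quadratic Optimal Control Problem: Stabilizable Case*, SIAM Journal on Control and Optimization, Vol. 56, pp. 496–516, 2018.
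6. HASTIR, A., and REIS, T., *Optimal Control of Infinite-Dimensional Dissipative Systems*, arXiv:2603.24507, 2026.
7. WILLEMS, J. C., *On the Existence of a Nonpositive Solution to the Riccati Equation*, IEEE Transactions on Automatic Control, Vol. 19, pp. 592–593, 1974.
8. LIN, W. W., *A New Method for Computing the Closed-Loop Eigenvalues of a Discrete-Time Algebraic Riccati Equation*, Linear Algebra and Its Applications, Vol. 96, pp. 157–180, 1987.
9. ROBERTS, J. D., *Linear Model Reduction and Solution of the Algebraic Riccati Equation by Use of the Sign Function*, International Journal of Control, Vol. 32, pp. 677–687, 1980.
10. HIGHAM, N. J., *Functions of Matrices: Theory and Computation*, SIAM, Philadelphia, Pennsylvania, 2008.
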